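\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cour}{\textsc{Couriers}}
\newcommand{\alg}{\textsc{FollowPlan}}
\newcommand{\ralg}{\textsc{RanPlan}}

\title{Optimal crash-tolerant scheduling of arbitrary task graphs\\ on a shared channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ synchronous machines that share a multiple-access channel and have to perform $L$ unit tasks while up to $f<m$ machines crash. The tasks obey an arbitrary precedence graph $G$, known in advance, and a message may carry the results of any number of tasks. Earlier tight bounds on work (available machine steps) cover independent tasks and independent chains. We determine the optimal work, up to absolute constants, for every graph. Let $T$ be the length of the shortest schedule of $G$ on the same channel with machines that never fail. Without collision detection and against an adaptive adversary, the optimal work is $\Theta(mT+m\min\{f,L\})$. The upper bound is a deterministic transformation that makes any given schedule crash-tolerant at the price of a constant factor and $\cO(m)$ work per crash. Against a non-adaptive adversary the optimal expected work is $\Theta(mT)$. With collision detection, $\Theta(mT)$ is attained deterministically for oblivious tasks, whose results need not be passed on. This fails for non-oblivious tasks, whose results travel only in successful messages, even on independent chains. This answers a question of Klonowski, Kowalski, Mirek and Wong. Finally, both assumptions matter. For programs of at least $m$ rounds with a fixed order of speakers, $\Theta(\log m)$ uncoded results per message are necessary and sufficient for constant overhead. If the adversary reveals the order online, the overhead can be $\Omega(m^{1/4})$.
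\end{abstract}

\section{Introduction}

We study how much it costs to protect a parallel computation from crashes when the machines communicate over a single shared channel. The cost is measured by work, the total number of steps that the machines spend before they halt or crash. Chlebus, Kowalski and Lingas~\cite{CKL} solved the problem for independent unit tasks. Klonowski, Kowalski, Mirek and Wong~\cite{KKMW} moved on to preemptive jobs of arbitrary lengths, which are independent chains of unit tasks, with the stated aim of carrying classical scheduling over to this model. They also distinguished \emph{oblivious} jobs, which anybody can resume, from \emph{non-oblivious} jobs, which can be resumed only by a machine that has received the intermediate result.

In a general parallel computation the chains depend on each other, and this makes crashes much more damaging. Only one machine is heard per round, so a typical machine may hold $m$ rounds of progress that nobody else has seen. Independent jobs can continue while such progress is recomputed. With dependencies, one crash at the right moment can make all machines wait for $m$ rounds. Saving every state more often overloads the channel, and replicating every chain wastes machines. We show that this conflict can always be resolved at constant overhead, provided that the dependencies are known in advance and a message can carry several results.

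\subsection{Previous and related results}

Performing independent tasks on crash-prone machines is the \emph{Do-All} problem of Dwork, Halpern and Waarts~\cite{DHW}. For $L$ unit tasks on a shared channel and an adaptive adversary, the optimal work is $\Theta(L+m\sqrt L+m\min\{f,L\})$ without collision detection and $\Theta(L+m\sqrt L)$ with it~\cite{CKL}. Weaker adversaries are studied in~\cite{CKL,KKM}.

The closest work is~\cite{KKMW}. For preemptive jobs of total length $L$ and maximum length $\alpha$, on a channel without collision detection, it gives the bound $L+\Theta(m\sqrt L+m\min\{f,L\}+m\alpha)$ against an adaptive adversary, for both kinds of jobs. It also gives expected work $\cO(L+m\sqrt L+m\alpha)$ against a non-adaptive adversary, and it treats non-preemptive jobs, which we do not consider. Among its open problems are whether collision detection separates oblivious from non-oblivious jobs, and how to incorporate further features of classical scheduling.

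Simulating general computations has long been a main use of Do-All and of its shared-memory counterpart Write-All~\cite{KS}. The usual method solves one instance for each parallel step~\cite{KPS,GRS}. On a shared channel a step of $m$ tasks then costs $\Omega(m^{3/2})$ work, even without crashes. In the congested clique with a constant fraction of crashes, Fischer and Gelles~\cite{FG} simulate $T$ rounds in $\cO(T^2\log m+T\log^2m)$ rounds, improving on~\cite{CFGS}, and in $\cO(T\log^2 m)$ rounds when states are short. There all machines can save their states simultaneously. Task graphs have also been scheduled on unreliable workers under a reliable coordinator~\cite{Mal,AHKSW}. We know of no earlier tight bound for general precedence constraints on a crash-prone shared channel.

\subsection{Our results}

Let $G$ be any precedence graph on $L$ unit tasks, known to all machines, and let messages be of unrestricted length. Let $T=T_m(G)$ be the length of the shortest \emph{plan}, that is, a schedule of $G$ for $m$ machines that share the channel and never fail. For every $G$ and all $0\le f<m$, the optimal work is as follows. All hidden constants are absolute.

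\begin{center}
\begin{tabular}{llll}
\hline
adversary & collision detection & tasks & optimal work\\
\hline
adaptive & no & either kind & $\Theta(mT+m\min\{f,L\})$\\
adaptive & yes & oblivious & $\Theta(mT)$\\
adaptive & yes & non-oblivious, one sink & $\Theta(mT+m\min\{f,L\})$\\
non-adaptive & yes or no & either kind & $\Theta(mT)$ expected\\
\hline
\end{tabular}
\end{center}

The first line is the main result. Only the third line restricts the graph. The lower bounds hold for randomized algorithms, the first three upper bounds are deterministic, and no algorithm needs to know $f$. The algorithms are explicit transformations of a given plan, and we do not claim that a shortest plan can be found efficiently. Thus fault-tolerant scheduling reduces, with constant loss, to a scheduling problem without failures.

We also answer the question of~\cite{KKMW} in its original setting of independent jobs. With collision detection, non-oblivious jobs can require $\Omega(\log m/\log\log m)$ times more work than oblivious ones. Here and in the third line, results can travel only in successful messages.

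We then examine the assumptions, for programs of at least $m$ rounds in which one process broadcasts its state in each round. If the order of speakers is fixed and a message carries at most $B$ uncoded results, the worst-case overhead is $\Theta(1+y/\log(2+y))$, where $y=(\log m)/B$. This is $\Theta(\log m/\log\log m)$ for $B=1$, and it is constant exactly when $B=\Omega(\log m)$. If the adaptive adversary reveals the order online, the overhead can be $\Omega(m^{1/4})$ even with unrestricted messages.

The main algorithm saves each chain at geometrically shrinking distances from the moment at which the other chains need it. This requires logarithmically many checkpoints per round of the plan, which is more than the channel could take one by one. However, a single machine has time to prepare one checkpoint of \emph{every} scale, and it can deliver them all in one message. Geometric splitting of a triangular computation is familiar from on-line multiplication~\cite{FS}, and doubling the number of machines after a failure is used in~\cite{CDS,CFGS}. The bundling of scales is what removes the logarithmic overhead, and our lower bound for short messages shows that some bundling is unavoidable.

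\subsection{Paper structure}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} proves the main result. Collision detection is treated in Section~\ref{sec:cd}, randomization in Section~\ref{sec:rand}, and the two assumptions in Section~\ref{sec:limits}. Section~\ref{sec:comp} compares the bounds with earlier ones, and Section~\ref{sec:concl} lists open problems.

\section{Technical preliminaries}\label{sec:prelim}

We use the preemptive model of~\cite{KKMW}, with chains replaced by an arbitrary graph. Logarithms are binary unless a base is shown.

\subsection{Machines and communication model}

Machines $1,\dots,m$ start together and proceed in rounds. A machine is \emph{operational} until it halts or crashes. In a round it performs at most one task, may then transmit, receives the feedback of the channel, and may then halt. Other local computation is free.

If exactly one machine transmits, everybody receives its message, and we say that the message is \emph{broadcast}. Otherwise everybody hears silence. With \emph{collision detection}, two or more transmitters instead produce a collision signal, which everybody hears. The channel is the only source of information about other machines.

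\subsection{Adversarial model and complexity measure}

An $f$-bounded adversary crashes at most $f<m$ machines, permanently. The \emph{adaptive} adversary sees, at the start of each round, the history and what each machine is about to do, and may crash machines before they act. The \emph{non-adaptive} adversary fixes the crashed machines and their crash rounds before the execution. \emph{Work} is the sum over all rounds of the number of operational machines, idle ones included.

\subsection{Jobs and reliability}

The input is a directed acyclic graph $G$ on $L\ge1$ unit tasks, known to everybody. An edge leads to a task from each of its \emph{predecessors}. Tasks may be repeated, also concurrently. A preemptive job of length $\ell$ is a path of $\ell$ tasks. There are two kinds of input.
\begin{itemize}
\item \textbf{Oblivious tasks.} Performing a task is legal if each predecessor was performed, by anybody, in an earlier round.
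\item \textbf{Non-oblivious tasks.} Performing a task is legal if the machine \emph{holds} the result of each predecessor, that is, it performed the predecessor itself or received the result in a broadcast. Results are indivisible: they cannot be coded together or spelled out by silences and collisions.
\end{itemize}
Except in Section~\ref{sec:short}, a message may contain any number of results held by its sender.

An algorithm is \emph{reliable} if, for all random bits and every crash pattern that spares at least one machine, all actions are legal, all tasks get performed, and every machine halts or crashes. As in~\cite{CKL,KKMW}, algorithms must be reliable whatever the value of $f$ for which work is measured. No machine of a reliable algorithm halts while a task is unperformed, since all the others could then crash.

\subsection{Plans}

A \emph{plan} of length $T$ is a schedule for at most $m$ failure-free machines, which we call \emph{processes}. In each of $T$ rounds it gives every process at most one task and names one \emph{speaker}. At the end of the round the speaker \emph{publishes} all tasks that it has performed so far. A process may be given a task only if each predecessor was, in an earlier round, performed by this process or published. Every task must be published by the end.

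We write $T_m(G)$ for the minimum length of a plan. Processes that never speak can be deleted, so we always assume that a plan has $n\le\min\{m,T\}$ processes. Note that $L\le nT$.

\section{Channel without collision detection}\label{sec:main}

We prove the lower bounds for oblivious tasks and the upper bound for non-oblivious tasks, so that all of them apply to both kinds.

\subsection{Lower bound}

The first lemma extends the confirmation argument of~\cite[Lemma~2]{CKL}. Instead of counting confirmed tasks, it extracts a plan from the execution.

\begin{lemma}\label{lem:plan}
Every reliable algorithm, possibly randomized and with collision detection, performs work at least $mT_m(G)/3$ in every execution without crashes.
\end{lemma}

\begin{proof}
Fix the random bits and let $\cE$ be the execution without crashes. Let $v$ be a machine that halts first, at the end of round $t_0$. The work is at least $mt_0$. In every round with transmitters, \emph{mark} two of them, or the only one. Say that a task is \emph{announced before round $\tau$} if some machine performed it no later than a round $\tau'<\tau$ in which that machine is marked.

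For a machine $w$ and $\tau\le t_0+1$, define an execution $\cE(w,\tau)$ as follows. Each machine other than $w$ crashes right after the last round before $\tau$ in which it is marked, or at the start if there is no such round. By induction, the feedback in each round before $\tau$ is the same as in $\cE$, because the transmitters form a subset of those in $\cE$ that contains the marked ones. Hence $w$ enters round $\tau$ in the same state as in $\cE$. Moreover, every task performed before round $\tau$ in $\cE(w,\tau)$ was performed by $w$ or is announced before $\tau$.

Reliability now has two consequences for $\cE$. If $w$ performs a task in round $\tau\le t_0$, then each predecessor was performed earlier by $w$ or is announced before $\tau$. Also, considering $\cE(v,t_0+1)$, every task is performed by $v$ or announced before round $t_0+1$.

Replace each of the first $t_0$ rounds by two rounds. Its tasks are performed in the first of them, and its marked machines speak one after the other. Add a last round in which $v$ speaks. This is a plan, so $T_m(G)\le2t_0+1\le3t_0$.
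\end{proof}

The next bound is from~\cite[Theorem~2]{CKL}. We include the argument for completeness.

\begin{lemma}\label{lem:silence}
Without collision detection, the adaptive $f$-bounded adversary can force every reliable algorithm, possibly randomized, to perform work $\Omega(m\min\{f,L\})$.
\end{lemma}

\begin{proof}
Let $h=\lfloor\min\{f,L\}/4\rfloor$. By Lemma~\ref{lem:plan} we may assume $h\ge1$. In the first $h$ rounds the adversary crashes any machine that is about to transmit alone. Fix the random bits and call the execution $\cE$. Some task $u$ is performed by at most $mh/L\le m/4$ machines in these rounds.

In a second execution, crash at the start both these machines and those crashed in $\cE$, and again crash lone transmitters for $h$ rounds. At least $m-m/4-2h\ge m/4$ machines survive. Both executions are silent, so every machine acts as in $\cE$ until it crashes, and $u$ is not performed by round $h$. Thus no survivor halts by round $h$ in the second execution, and hence none does in $\cE$. The work of $\cE$ is at least $hm/4$.
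\end{proof}

\subsection{Procedure \cour}

A \emph{triangle} of size $N$ and width $g$ has \emph{rows} $1,\dots,N$. Row $t$ is a sequence of \emph{steps} $(t,1),\dots,(t,t)$, and each step is a set of at most $g$ tasks. A step is \emph{reported} when a machine that performed it broadcasts this fact together with the results. A set of steps is reported when all its steps are. We require the following property.
\begin{quote}
$(\star)$ A machine may legally perform the tasks of step $(t,\tau)$ if rows $1,\dots,\tau-1$ are reported and each earlier step of row $t$ is reported or was performed by this machine.
\end{quote}

All machines keep the same list \texttt{MACHINES}, which contains every operational machine. To \emph{poll} a machine means to reserve a round in which only it transmits. If it is silent, it has crashed and is \emph{struck} from the list. Procedure \cour\ tries to report the whole triangle, and it \emph{aborts} as soon as it has struck $N$ machines. All its decisions depend only on which polls were answered, so all machines agree on them.

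A listed machine without a current role is \emph{free}. Roles go to the free machines with the smallest names, which may have crashed unnoticed. A \emph{tick} consists of $g$ rounds, in which every machine can perform one step. The clock of the procedure counts ticks only. At \emph{time} $x$, which is the gap after tick $x$, the polls that are due are made in a fixed order, and then new roles are assigned.

The procedure has a parameter $K\ge2$, a power of two. Everywhere except in Section~\ref{sec:short} we take $K=2$.

\paragraph{Pieces.} Put $h_i=K^i$. Row $t$ is divided into the \emph{pieces}
\[
P(t,0)=\{(t,t)\},\qquad P(t,i)=\{(t,\tau):\ \tau\ge1,\ h_{i-1}\le t-\tau<h_i\}\quad(i\ge1).
\]
Empty pieces are ignored. Piece $P(t,i)$ has \emph{level} $i$ and at most $h_i$ steps, and the levels decrease along the row. Its \emph{opening time}, \emph{report time} and \emph{deadline} are, respectively,
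\[
10Kt-10h_i,\qquad 10Kt-8h_i,\qquad 10Kt-5h_i .
\]
These times are positive, since $t>h_{i-1}$ for a nonempty piece of level $i\ge1$. The pieces with a common report time form a \emph{bundle}. A bundle has at most one piece of each level.

\paragraph{Couriers.} When a piece opens, a free machine becomes its \emph{courier}. Let $\rho$ be the report time of the piece. The courier performs its own piece and all pieces of lower level in the same bundle, doing the piece of level $j$ between times $\rho-2h_j$ and $\rho-h_j$. These intervals do not overlap, because $2h_{j-1}\le h_j$. Each of them starts at the opening time of the piece concerned.

At time $\rho$ the couriers of the bundle are polled in order of decreasing level until one answers. That courier reports its own piece and all the lower ones. The remaining couriers of the bundle, and the one that answered, become free. The own piece of every silent courier goes to rescue.

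\paragraph{Rescue.} Let the piece have level $i$ and put $h=h_i$. Its rescue starts at the report time and runs concurrently with everything else, in phases $q=0,1,\dots,\log h$.

Phase $q$ takes a \emph{crew} of $2^q$ free machines and proceeds in \emph{legs}. In a leg, every member performs the next $h/2^q$ unreported steps of the piece, or all that remain if there are fewer, one per tick. Then the members are polled one by one until somebody answers and reports these steps. If nobody answers, the whole crew has been struck, and the next phase begins. When the piece is reported, the crew becomes free.

If phase $\log h$ also fails, the clock is stopped for a \emph{final phase}. In it, repeatedly, a free machine performs the next unreported step and is polled, until the piece is reported.

\begin{lemma}\label{lem:core}
Suppose that the list initially has at least $4N$ machines. Under any crash pattern, \cour\ acts legally and either reports the whole triangle or strikes $N$ machines. It uses at most $9N$ polls and at most $(10K+3)Ng$ other rounds.
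\end{lemma}

\begin{proof}
We consider the run up to its completion or abort.

\emph{Charging.} Every rescue phase is triggered by the striking of a set of machines. This set is the courier for phase $0$, the previous crew of $2^{q-1}$ machines for phase $q\ge1$, and the last crew of $h$ machines for the final phase. A machine has one role when it is struck, so the triggering sets of all phases of all pieces are disjoint. Phase $q$ takes $2^q$ machines and has at most $2^q$ answered polls. The final phase has at most $h$ answered polls. Each of these numbers is at most twice the size of the triggering set. Phases start only while fewer than $N$ machines are struck. So all crews together have at most $2(N-1)$ members, and all rescues together have at most $2(N-1)$ answered polls.

\emph{Supply of machines.} The deadline of $P(t,i+1)$ is $10Kt-5Kh_i\le10Kt-10h_i$, which is the opening time of $P(t,i)$. Hence a row has at most one courier at a time. The machines that are in a role or struck comprise at most $N$ couriers, $2(N-1)$ crew members, one machine in a final phase, and $N-1$ struck machines. These are fewer than $4N$, so every role can be filled.

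\emph{Deadlines.} In a rescue, the answered legs take at most $h$ ticks in total. Each phase has at most one unanswered leg, so the unanswered legs take at most $\sum_q h/2^q<2h$ ticks. The final phase takes no ticks. Thus every piece is reported within $3h$ ticks of its report time, that is, by its deadline.

\emph{Legality.} Nobody works on a piece before it opens. By then the earlier pieces of its row are past their deadlines. Every row $t'$ is reported before time $10Kt'$. A piece $P(t,i)$ with $i\ge1$ opens at time $10K(t-h_{i-1})$, and its steps $(t,\tau)$ have $\tau\le t-h_{i-1}$. The piece $P(t,0)$ opens at time $10Kt-10\ge10K(t-1)$. In both cases all the rows required by $(\star)$ are reported at the opening time. Within a piece, a machine always starts from the first unreported step and proceeds in order. A machine that answers a poll has not crashed, so it has indeed performed the steps it reports. Hence $(\star)$ applies to every action.

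\emph{Cost.} The report times of pieces of positive level are multiples of $2K$ in $(0,10KN)$, and level $0$ adds $N$ report times. So there are at most $6N$ bundles, each with at most one answered poll. There are at most $2N$ answered rescue polls and at most $N$ silent polls, which gives $9N$ in total. There are at most $10KN$ ticks. Each step of a final phase is followed by a rescue poll, answered or silent, so there are at most $3N$ such steps.
\end{proof}

\subsection{Algorithm \alg}

Fix a plan of length $T$ with $n\le T$ processes. The algorithm cuts it into windows of consecutive rounds and turns each window into a triangle.

Consider a window of $b$ rounds, renumbered $1,\dots,b$ and padded with empty rounds if the plan ends earlier. Split the processes into $b$ classes, possibly empty, of at most $g=\lceil n/b\rceil$ processes each. The \emph{triangle of the window} has size $2b$ and width $g$. Row $t\le b$ belongs to the class that contains the speaker of round $t$, and row $b+c$ belongs to class $c$. Step $(t,\tau)$ consists of the tasks that the class of row $t$ performs in round $\tau$, and it is empty for $\tau>b$. The last $b$ rows together contain all tasks of the window.

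\begin{fact}\label{fact:star}
If the results of all tasks that the plan performs before the window have been broadcast, then the triangle of the window satisfies $(\star)$.
\end{fact}

\begin{proof}
Let process $v$ perform a task of step $(t,\tau)$, and let $u$ be a predecessor of this task. We may assume that the plan does not perform $u$ before the window. If $v$ performed $u$ earlier, then $u$ lies in an earlier step of row $t$. Otherwise $u$ was published by the speaker of a round $\tau'<\tau$ of the window, and so it lies in row $\tau'$.
\end{proof}

\begin{algorithm}[ht]
initialize \texttt{MACHINES} to the list of all participating machines; $a:=0$\;
\While{$a<T$}{
 $M:=|\texttt{MACHINES}|$\;
 \If{$M<8$}{perform all $L$ tasks alone, in topological order, and halt\;}
 $b:=\min\{T,\lfloor M/8\rfloor\}$\;
 run \cour\ on the triangle of the window $a+1,\dots,a+b$\;
 \If{the run did not abort}{$a:=a+b$\;}
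}
halt\;
\caption{\alg; code for one machine}
\end{algorithm}

For later use we allow any number of participants.

\begin{lemma}\label{lem:follow}
\alg\ is reliable. When it is run by $p$ machines, of which $f<p$ crash, it performs work $\cO((p+n)(T+f))$.
\end{lemma}

\begin{proof}
Call a run of \cour\ an \emph{epoch}. Since $M\ge8b$, Lemma~\ref{lem:core} applies with $N=2b$. By induction and Fact~\ref{fact:star}, all actions are legal, and the results of the first $a$ rounds of the plan have always been broadcast. Every epoch increases $a$ or shortens the list, so the algorithm is reliable.

An epoch lasts $\cO(bg)=\cO(n+b)$ rounds, with at most $M\le p$ operational machines. If $b=T$, then $n\le b$ and $M(n+b)\le2pb$. Otherwise $M\le16b$ and $M(n+b)\le(16n+p)b$. In both cases the epoch costs $\cO((p+n)b)$ work.

The values of $b$ sum to at most $2T$ over the completed epochs. They sum to at most $f/2$ over the aborted epochs, because each of these strikes $2b$ crashed machines. Finally, working alone costs at most $7L\le7nT$.
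\end{proof}

\begin{theorem}\label{thm:main}
Given any plan of length $T$ for $G$, there is a reliable deterministic algorithm for non-oblivious tasks, on the channel without collision detection, that performs work $\cO(mT+m\min\{f,L\})$ in every execution with at most $f$ crashes.
\end{theorem}

\begin{proof}
Run \alg\ on all $m$ machines. If it has not ended after $L$ rounds, every machine performs all tasks alone and halts. The number of operational machines never grows, so these last $L$ rounds cost no more than the first $L$. The work is therefore $\cO(m(T+f))$ by Lemma~\ref{lem:follow}. It is also at most $2mL$.
\end{proof}

Together with Lemmas~\ref{lem:plan} and~\ref{lem:silence}, this gives the main result.

\begin{corollary}\label{cor:main}
For every $G$ and $0\le f<m$, the optimal work without collision detection against the adaptive $f$-bounded adversary is $\Theta(mT_m(G)+m\min\{f,L\})$. This holds for oblivious and non-oblivious tasks, and for deterministic and randomized algorithms.
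\end{corollary}

\section{Channel with collision detection}\label{sec:cd}

A collision can prove that somebody has performed a task, but it cannot carry the result. This separates the two kinds of tasks.

\subsection{Lower bounds for non-oblivious tasks}

\begin{theorem}\label{thm:cdlow}
Consider reliable algorithms, possibly randomized, for non-oblivious tasks on the channel with collision detection.
\begin{enumerate}
\item[(a)] If $G$ has a single sink, the optimal work against the adaptive $f$-bounded adversary is $\Theta(mT_m(G)+m\min\{f,L\})$.
\item[(b)] Let $k\ge1$ be an integer, $\alpha=(4k^2)^k$ and $m=\alpha^2$. On $\alpha$ independent jobs of length $\alpha$, the adaptive $(m/2)$-bounded adversary can force work $km\alpha/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The adversary crashes lone transmitters for $h=\lfloor\min\{f,L\}/2\rfloor$ rounds. No result is broadcast in this time, so a machine that performs the sink must itself have performed all $L>h$ tasks. Hence nobody halts by round $h$, and the work is at least $hm/2$. Lemma~\ref{lem:plan} and Theorem~\ref{thm:main} give the rest.

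(b) We combine this with an adversary that attacks the least attended jobs, as in~\cite{KS}. There are $k$ phases of $\alpha/2$ rounds each. Lone transmitters are crashed throughout, which takes at most $k\alpha/2\le m/4$ crashes. A job can thus be completed only by a machine that performs all its tasks. Call a machine \emph{advanced} in a job if it has performed at least $\alpha/2$ distinct tasks of the job.

Put $s=4k^2$. After phase $i$ the adversary has a set $J_i$ of $s^{k-i}$ incomplete jobs in which no operational machine is advanced. Initially $J_0$ contains all jobs. No job of $J_i$ can be completed in phase $i+1$. At the end of that phase each machine is advanced in at most $k$ jobs. Let $J_{i+1}$ consist of the $|J_i|/s$ jobs of $J_i$ with the fewest advanced machines. At most $km/s=m/(4k)$ machines are advanced in these jobs, and the adversary crashes them.

At most $m/2$ machines crash in total. Since $J_k\neq\emptyset$, nobody halts during the $k\alpha/2$ rounds.
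\end{proof}

\subsection{Algorithm for oblivious tasks}

\begin{theorem}\label{thm:cd}
For oblivious tasks on the channel with collision detection, the optimal work is $\Theta(mT_m(G))$ for every $G$ and $f<m$, and a deterministic algorithm attains it.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:plan}. Let $T=T_m(G)$. If $T\ge m$, use Theorem~\ref{thm:main}. Otherwise we group the machines, as in~\cite{CKL}. Form $T$ nonempty groups of at most $2m/T$ machines, and let each group act as one machine of \alg. All members perform the tasks of the group, and all transmit when the group is polled. Any feedback other than silence counts as an answer. This suffices, because no results are needed and the algorithm uses only the fact that a poll was answered.

A group behaves exactly like a machine that crashes when its last member does. By Lemma~\ref{lem:follow} with $p=T$, the groups spend $\cO(T^2)$ steps. Each such step costs at most $2m/T$ work.
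\end{proof}

The jobs of Theorem~\ref{thm:cdlow}(b) have a plan of length $2\alpha$, and $k=\Theta(\log m/\log\log m)$ there. This answers the question of~\cite{KKMW}.

\begin{corollary}
For infinitely many $m$ there is a set of independent preemptive jobs that, with collision detection and $m/2$ adaptive crashes, requires $\Omega(\log m/\log\log m)$ times more work when the jobs are non-oblivious than when they are oblivious.
\end{corollary}

\section{Randomized solution}\label{sec:rand}

Against a non-adaptive adversary we hand the plan to a random committee of $\cO(T)$ machines. Choosing leaders by random transmissions follows~\cite{KKM,KKMW}.

\subsection{Algorithm \ralg}

Take a plan of length $T$, padded if necessary so that $T\ge8$. If $T\ge m$, run \alg. Otherwise there are two stages.

The first stage has $\lceil m/T\rceil$ \emph{trials} of equal length. Trials $2a-1$ and $2a$ have \emph{parameters} $2\nu(a)$ and $2\nu(a)+1$, where $2^{\nu(a)}$ is the largest power of two dividing $a$. Thus any $\lceil4\cdot2^{j/2}\rceil$ consecutive trials include one with parameter $j$.

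A trial with parameter $j$ begins with $32T$ rounds in which every machine transmits its name, independently, with probability $q=\min\{1,2^{j-1}/m\}$. The machines that were heard form the committee. The committee runs \alg\ from the beginning for $cT$ rounds, except that it idles if its list has fewer than $8$ names. The other machines listen. If the plan is completed, everybody halts.

By Lemma~\ref{lem:follow}, a full run by a committee costs its members $\cO(T^2)$ work. We can therefore fix the constant $c$ so that a trial completes the plan whenever at least $T$ committee members do not crash by its end.

If all trials fail, the second stage polls all $m$ machines once, and those that answered run \alg\ to the end. Hence the algorithm is reliable.

\begin{theorem}\label{thm:rand}
For non-oblivious tasks, without collision detection and for any $f<m$, \ralg\ performs expected work $\cO(mT)$ against the non-adaptive adversary. Consequently, the optimal expected work against this adversary is $\Theta(mT_m(G))$, for both kinds of tasks and both kinds of channel.
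\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:plan}, and the case $T\ge m$ follows from Lemma~\ref{lem:follow}. Let $T<m$ and let $W$ be the work of the first stage. If $p$ machines enter the second stage, then $W\ge pm$, and the second stage costs $pm+\cO((p+T)^2)=\cO(W+mT)$. It remains to bound the expectation of $W$.

The set of uncrashed machines at any moment is fixed in advance. Say that the system is in \emph{band} $j$ when their number lies in $(m/2^{j+1},m/2^j]$. In the bands with $m/2^{j+1}<2T$ there are fewer than $4T$ machines. The stage has $\cO(m)$ rounds, so the trials that start in these bands cost $\cO(mT)$ in total.

Consider any other band $j$, and a trial with parameter $j$ that starts and ends in this band. Let $X$ be the set of machines that do not crash by its end. In each of the first $32T$ rounds, a given member of $X$ transmits alone with probability at least $q(1-qm/2^j)=q/2$. While fewer than $T$ members of $X$ have been heard, at least $m/2^{j+2}$ have not. So a new member is heard with probability at least $(m/2^{j+2})(q/2)=1/16$ per round. By Markov's inequality, $T$ members are heard within $32T$ rounds with probability at least $1/2$. Thus the trial completes the plan with probability at least $1/2$, whatever happened in earlier trials.

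The trials that start in band $j$ are consecutive, and all except possibly the last one also end in it. Hence the expected number of them that are executed is $\cO(2^{j/2})$. Each costs $\cO(Tm/2^j)$, and the sum over $j$ is $\cO(mT)$.
\end{proof}

\section{Limits of constant overhead}\label{sec:limits}

A \emph{program} with $m$ processes and $R\ge m$ rounds is given by an order of speakers $s(1),\dots,s(R)$. It has non-oblivious tasks $x_{v,\tau}$ for $1\le v\le m$ and $1\le\tau\le R$. For $\tau>1$, the predecessors of $x_{v,\tau}$ are $x_{v,\tau-1}$ and $x_{s(\tau-1),\tau-1}$. The result of $x_{v,\tau}$ stands for the state of process $v$ after round $\tau$.

Machines that never fail perform all these tasks in $R$ rounds with one result per message. Adding $m$ rounds in which the processes speak in turn gives a plan of length at most $2R$. So the optimal work under any number of crashes is $\Theta(mR)$. We define the \emph{overhead} of an algorithm as its work divided by $mR$.

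\subsection{Short messages}\label{sec:short}

\begin{theorem}\label{thm:short}
Let a message carry at most $B\ge1$ results, along with any control information. Put $y=(\log m)/B$ and $\Lambda=1+y/\log(2+y)$.
\begin{enumerate}
\item[(a)] Let $m$ be sufficiently large, $R=m$ and $s(\tau)=\tau$. With at most $2m^{3/4}$ crashes, the adaptive adversary can force overhead $\Omega(\Lambda)$ on every reliable algorithm, even a randomized one with collision detection.
\item[(b)] Every program has a reliable deterministic algorithm without collision detection whose overhead is $\cO(\Lambda)$ for all $f<m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $e(\tau)$ be the first round in which $x_{\tau,\tau}$ is performed, and let $e(0)=0$. This sequence is strictly increasing, and nobody halts before round $e(m)$. It suffices to force $e(m)=\Omega(\Lambda m)$.

Let $C$ be the largest positive integer with $20C\log(96C)<y$. If there is none, then $\Lambda=\cO(1)$ and $e(m)\ge m$ is enough. Otherwise $C=\Omega(\Lambda)$ and $C\le\log m$. Define the scales $d_j=(96C)^j\lceil m^{3/4}\rceil$, and let $k$ be the largest index with $d_k\le m/2$. For large $m$ we have $k\ge\log m/(5\log(96C))$, and hence
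\begin{equation}\label{eq:k}
k>4BC .
\end{equation}

\emph{The adversary.} Let $t>m/2$ be a process and $0\le j<k$. Consider the first round $r$ in which some machine is about to perform $x_{t,t-d_j}$. We say that $t$ \emph{slips at scale $j$} if no result $x_{t,\tau}$ with $t-d_{j+1}\le\tau<t-d_j$ was broadcast before round $r$. In this case the \emph{holders} are the operational machines that hold some $x_{t,\tau}$ with $\tau\ge t-d_{j+1}/2$ at the start of round $r$. No result $x_{t,\tau}$ with $\tau\ge t-d_{j+1}$ has been broadcast, so each holder has itself performed at least $d_{j+1}/2\ge m^{3/4}$ tasks of process $t$.

The adversary \emph{hits} $t$ at scale $j$, by crashing the holders, if two conditions hold: there are at most $\sqrt m$ holders, and no $t'$ with $|t-t'|\le d_j$ has been hit at scale $j$. Slips in the same round are handled in any order. There are at most $m/d_j$ hits at scale $j$, so at most $\sqrt m\sum_j m/d_j\le2m^{3/4}$ machines crash.

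Suppose that $e(m)\le Cm$. We show that few processes slip.

\emph{Processes near a hit.} Let $t$ be hit at scale $j$ in round $r$. Then $e(t-d_j-1)<r$, because a machine was about to perform $x_{t,t-d_j}$. Also $e(t)\ge r+d_{j+1}/2$, because all the holders are gone. Let $I$ be the set of integers in $[t-d_j,\min\{t+d_j,m\}]$. As $|I|\le3d_j$,
\[
\sum_{\tau\in I}\bigl(e(\tau)-e(\tau-1)\bigr)\ \ge\ 48Cd_j\ \ge\ 16C|I| .
\]
Let $U$ be the union of these intervals over all hits. A minimal subfamily with union $U$ covers every point at most twice. Therefore $16C|U|\le2e(m)$, that is, $|U|\le m/8$.

\emph{Other slips.} A process outside $U$ that slips has more than $\sqrt m$ holders. Its tasks were thus performed more than $m^{5/4}$ times before round $e(m)$. At most $Cm^2$ task executions fit into that time, so there are at most $Cm^{3/4}\le m/8$ such processes.

Hence at least $m/4$ processes $t>m/2$ never slip. For each of them, $k$ distinct results are broadcast before round $e(m)$, one for each scale. So $km/4\le BCm$, which contradicts~\eqref{eq:k}. We conclude that $e(m)>Cm$ for every choice of random bits.

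(b) Run \alg\ on the plan of length $R+m$, with $K$ the least power of two that is at least $2\Lambda$. For $\tau>1$, the predecessors of the tasks of step $(t,\tau)$ lie in steps $(t,\tau-1)$ and $(\tau-1,\tau-1)$. For $\tau=1$, they lie in the last nonempty steps of rows of the previous completed triangle. A machine joins a row only at its beginning or right after a reported piece or leg, where a step of a final phase counts as a leg. So an answer needs to contain only the results of the last nonempty step of each piece or leg that it reports.

These are at most $g(2+\log_Km)$ results. We reserve $\lceil g(2+\log_Km)/B\rceil$ rounds for each poll, and we count it as answered only if the machine is heard in all of them. By Lemma~\ref{lem:core}, an epoch now lasts $\cO(Ng(K+y/\log K))$ rounds. This is $\cO(\Lambda Ng)$, since $\log K=\Omega(\log(2+y))$. The proof of Lemma~\ref{lem:follow} then gives work $\cO(\Lambda m(R+f))=\cO(\Lambda mR)$.
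\end{proof}

\subsection{Dependencies revealed online}

Now let $e(\tau)$ be the first round in which $x_{s(\tau),\tau}$ is performed, with $e(0)=0$. In an \emph{online program}, the adversary chooses $s(\tau+1)$ at the end of round $e(\tau)$ and announces it to everybody. Machines that never fail still perform all tasks in $R$ rounds.

\begin{theorem}\label{thm:online}
Let $m=256C^4$ for an integer $C\ge1$. On online programs with $R=m$, the adaptive $(m/4)$-bounded adversary can force overhead $\Omega(m^{1/4})$ on every reliable algorithm, even with randomization, collision detection and unrestricted messages.
\end{theorem}

\begin{proof}
Put $w=64C^2$. For $a=0,2w,4w,\dots,m-2w$, call the rounds in $(e(a),e(a+2w)]$ a \emph{period}. There are $2C^2$ periods, and we make each of them last at least $Cw$ rounds. Note that no task $x_{v,\sigma}$ with $\sigma>a$ is performed before the period starts.

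The adversary acts when it has to choose $s(\tau)$ for $a+w<\tau\le a+w+4C$, provided that fewer than $Cw$ rounds of the period have passed. Its other choices are arbitrary. At such a moment, call a process $v$ \emph{exposed} if some result $x_{v,\sigma}$ with $\sigma\ge a+w/2$ has been broadcast. Tracing this result back along the chain of $v$, we see that each of $x_{v,a+1},\dots,x_{v,a+w/2}$ was performed by a machine that has broadcast in this period. There are at most $Cw$ such machines, and each has performed at most $Cw$ tasks in the period. So at most $2C^2w=m/2$ processes are exposed.

A \emph{holder} of an unexposed process $v$ is a machine that holds some $x_{v,\sigma}$ with $\sigma\ge a+3w/4$. It has performed at least $w/4$ tasks of $v$ in the period, so a machine is a holder of at most $4C$ processes. Hence some unexposed $v$ has at most $8C$ holders. The adversary sets $s(\tau)=v$ and crashes them, which forces $e(\tau)-e(\tau-1)\ge w/4$.

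Either $Cw$ rounds pass before the adversary has acted $4C$ times, or its actions cause delays of $4C\cdot w/4=Cw$ rounds. The total number of crashes is at most $2C^2\cdot4C\cdot8C=m/4$. Nobody halts before round $e(m)\ge2C^2\cdot Cw=Cm/2$, so the work is $\Omega(Cm^2)$.
\end{proof}

\section{Comparison}\label{sec:comp}

To relate our bounds to the earlier formulas, we evaluate $T_m(G)$ on a class that contains all sets of independent jobs.

\begin{fact}
If every task has at most one predecessor and the longest path has $\alpha$ tasks, then $T_m(G)=\Theta(L/m+\sqrt L+\alpha)$.
\end{fact}

\begin{proof}
A plan of length $T$ has $T\ge\alpha$ and $mT\ge L$. It also has $1+\dots+T\ge L$, because the speaker of round $\tau$ publishes at most $\tau$ tasks.

Conversely, cut a depth-first preorder of the forest into $n=\min\{m,\lceil\sqrt L\rceil\}$ segments of at most $\lceil L/n\rceil$ tasks. The ancestors of a segment that lie outside it are ancestors of its first task. So one process can perform a segment, with these ancestors, in $\lceil L/n\rceil+\alpha$ rounds. Afterwards the $n$ processes speak in turn.
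\end{proof}

For these graphs, $mT_m(G)=\Theta(L+m\sqrt L+m\alpha)$. Corollary~\ref{cor:main} and Theorems~\ref{thm:cd} and~\ref{thm:rand} therefore contain the bounds of~\cite{CKL} quoted in the introduction and both preemptive bounds of~\cite{KKMW}, up to constant factors. We do not keep the coefficient $1$ that~\cite{KKMW} states for the term $L$. The three terms $L$, $m\sqrt L$ and $m\alpha$ together are simply the cost of the best failure-free schedule.

For graphs with many dependencies the gain over the step-by-step method is polynomial. Executing a program by one reliable Do-All instance per round costs $\Omega(m^{3/2}R)$ by the lower bound of~\cite{CKL}, whereas \alg\ costs $\cO(mR)$.

\section{Conclusions}\label{sec:concl}

For a known precedence graph and unrestricted messages, crash tolerance on a shared channel costs a constant factor plus $\cO(m)$ work per crash. Without collision detection and against an adaptive adversary, the resulting bound is optimal for every graph. The additive term disappears with randomization against a non-adaptive adversary, and with collision detection when tasks are oblivious.

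Several questions remain. The first involves no failures: how well can $T_m(G)$ be approximated in polynomial time? For non-oblivious tasks with collision detection and an adaptive adversary, our bounds need not match when the graph has several sinks. We also do not know whether Theorem~\ref{thm:short}(a) survives if results may be coded together.

\end{document}
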